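# Asymptotic Optimality of Round Robin Sensing over On–Off Channels with Tail Index Between 1 and 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user senses one of $n$ independent, statistically identical channels in each slot, and loses the slot if that channel is bad. For positively correlated two-state Markov channels, a round robin policy is known to be optimal, and its throughput saturates as $n$ grows. We study stationary, aperiodic on–off channels whose good and bad periods are independent, with arbitrary distributions of finite mean. We show that the optimal long-run loss rate tends to zero with $n$ if and only if the good periods have infinite variance. Our main result concerns good periods with a regularly varying tail of index $\alpha\in(1,2)$, as in the standard model of self-similar traffic. In this case the ratio of the loss rate of round robin to the optimal loss rate tends to one as $n\to\infty$, whatever the distribution of the bad periods. We obtain the exact asymptotics of both rates in terms of a percolation constant that depends only on $\alpha$. For power-law tails they decay as $n^{-(2-\alpha)/(\alpha-1)}$. A counterexample shows that with finite variance, round robin can be worse than optimal by an arbitrarily large factor.

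## I. Introduction

Consider a sender that can use any of $n$ channels but can listen to only one at a time. Each channel alternates between good and bad periods, whether or not it is observed. The sender would like to spend as few slots as possible on bad channels. The problem arises when a secondary user looks for idle spectrum, when a transmitter chooses among fading links, and when a jammer looks for an active transmission.

The simplest reasonable policy stays on a channel while it is good, and moves to the next channel in a fixed circular order when it is bad. We call this policy *round robin*. For two-state Markov channels with positive correlation it coincides with the myopic policy [2], and Ahmad, Liu, Javidi, Zhao and Krishnamachari proved it optimal for every $n$ [1]. Its throughput converges quickly to a limit below one as $n$ grows [2]. In the Markov model, therefore, additional channels soon stop being useful.

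Measured traffic often departs from this model. Its on and off periods can be heavy-tailed [3], [4], and tails of index between 1 and 2 are the usual explanation for self-similarity [3]. For such channels an observation no longer summarizes the past. The information state of a channel is a distribution over its state and the age of its current period. A policy might gain by leaving a good channel early, by watching several candidates, or by timing its return to a bad channel. In this paper we ask whether round robin remains the right policy, and whether the benefit of more channels still saturates.

We answer both questions for a large number of stationary, aperiodic on–off channels with finite mean periods. Let $G$ be the length of a good period, and $\mu$ the mean length of a good–bad cycle. If $P(G>x)\sim cx^{-\alpha}$ with $1<\alpha<2$, then the optimal loss rate and the loss rate of round robin are both asymptotic to

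$$
\kappa_\alpha\Big(\frac{(\alpha-1)\mu}{c}\Big)^{1/(\alpha-1)}\,n^{-(2-\alpha)/(\alpha-1)} .
$$

Here $\kappa_\alpha\in(0,\infty)$ depends only on $\alpha$, and the bad periods enter only through their mean. Theorem 1 proves this for all regularly varying tails of such an index. Thus a policy that knows nothing about the traffic matches, to first order, the best policy that knows both distributions. Theorem 2 needs no tail regularity, and shows that the optimal loss rate vanishes exactly when $E[G^2]=\infty$.

The proof in [1] combines a sample path argument with backward induction over totally ordered beliefs. No such order is available here. We instead view every loss as one step in a search for a rare long good period. We then couple the search made by an arbitrary policy with a search in circular order.

Section II formulates the problem, and Section III gives two preliminary bounds. Section IV proves the main theorem. Section V treats general good periods and gives counterexamples. Section VI discusses related work, and Section VII concludes.

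## II. Problem Formulation

Each channel alternates between good periods distributed as $G$ and bad periods distributed as $B$. All period lengths are independent positive integers. The $n$ channels are independent copies of the stationary version of this process. The following holds throughout, except in Example 2.

**Assumption 1.** The mean $\mu=E[G]+E[B]$ is finite, and the support of $G+B$ has greatest common divisor 1.

In each slot $v=1,2,\dots$ the user senses one channel and learns, without error, whether it is good or bad. A bad observation is a *loss*. A policy may be randomized and may depend on all past observations and on the laws of $G$ and $B$. Let $N(T)$ be the number of losses in slots $1,\dots,T$. Define

$$
\ell^*(n)=\inf_\pi\liminf_{T\to\infty}\frac{E^\pi[N(T)]}{T},\qquad
\ell^{RR}(n)=\limsup_{T\to\infty}\frac{E^{RR}[N(T)]}{T},
$$

where $RR$ denotes round robin. The optimal average throughput is $1-\ell^*(n)$, and $\ell^*(n)\le\ell^{RR}(n)$.

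The probability that a given channel is good in $x\ge1$ given consecutive slots is

$$
q(x)=\frac{1}{\mu}E[(G-x+1)^+].
$$

Let $\sigma_i\ge1$ be the first slot in which a new good period begins on channel $i$. The *initial condition* consists of the numbers $\sigma_i$ and the whole path of each channel $i$ before $\sigma_i$. Given the initial condition, the cycles that start at or after the $\sigma_i$ are i.i.d.

Let $R$ be the last positive slot covered by a good period that began before slot 1, on any channel, with $R=0$ if there is none. Then $R$ is a function of the initial condition, and

$$
P(R\ge x)\le nq(x). \tag{1}
$$

## III. Round Robin and General Policies

### A. The Round Robin Policy

The first lemma holds on every sample path. Part (a) uses the same idea as [1, Lemma 3].

**Lemma 1.** *Fix a window of consecutive slots.*

*(a) Changing the channel on which round robin starts the window changes its number of losses in the window by at most $n-1$.*

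*(b) Suppose the window is split into consecutive blocks $1,\dots,m$, and channel $i_l$ is good throughout block $l$. Started on channel $i_0$, round robin has at most $\sum_{l=1}^m\big((i_l-i_{l-1})\bmod n\big)$ losses in the window.*

*Proof.* Describe the policy by an integer position. It senses the channel given by this position modulo $n$, and the position increases by one at each loss.

Two copies of the policy move together once their positions are equal, so they never cross. Either starting channel can be represented by a position at most $n-1$ behind the other. This proves (a).

For (b), let $p_l$ be $i_0$ plus the first $l$ terms of the sum. If the position is at most $p_l$ when block $l$ begins, it cannot pass $p_l$ during that block, because $p_l$ represents a good channel. The claim follows by induction on $l$. ∎

### B. A Bound for All Policies

The next lemma limits what any policy can obtain from short good periods.

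**Lemma 2.** *For $L\le\infty$, let $S_L(T)$ be the number of slots in $1,\dots,T$ in which the sensed channel is in a good period of length at most $L$ that began in slot 1 or later. There is a constant $C$, depending only on the laws of $G$ and $B$, such that for every initial condition and every policy,*

$$
E[S_L(T)]\le C\,E[G^2;G\le L]\,\big(E[N(T)]+n\big).
$$

*Proof.* By the renewal theorem and Assumption 1, there are $c_0>0$ and an integer $d\ge1$ with the following property. If a period of either kind begins in slot $\rho$, then each slot $v\ge\rho+d$ is bad with probability at least $c_0$.

Fix a channel $i$. Condition on the other channels and on the randomization of the policy. The slots in which $i$ is sensed are then determined by the earlier observations of $i$. Let $N_i$ be the number of losses on $i$ up to slot $T$.

We first bound the number of distinct periods of $i$ that are sensed from $\sigma_i$ on. Divide the path of $i$ into stages, the first beginning at $\sigma_i$. Suppose a stage begins at the start $\rho$ of a period. Let $v$ be the first slot in $[\rho+d,T]$ in which the policy would sense $i$ if all its observations of $i$ from $\rho$ on were good, with $v=\infty$ if there is none. This slot is determined by the path before $\rho$.

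The stage ends with the period containing either $v$ or the first loss on $i$ in $[\rho,T]$, whichever comes first. If neither exists, the stage is the last one. Every observation in a stage is made before $\rho+d$ or in the final period of the stage. Hence at most $d+1$ periods are sensed in it.

If $v<\infty$ and slot $v$ is bad, the stage contains a loss. If $v=\infty$, it contains a loss or is the last stage. So, given the past, each stage contains a loss or is the last with probability at least $c_0$. The expected number of sensed periods is therefore at most

$$
\frac{d+1}{c_0}\,\big(E[N_i]+1\big).
$$

We next bound the contribution of each sensed period. Let $\rho$ be $\sigma_i$, or the slot following the end of a sensed period. The next slot $v\ge\rho$ in which $i$ is sensed is determined by the path before $\rho$. Count the slots from $v$ to the end of its period, provided that this period is good and has length at most $L$. The conditional mean of this count is

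$$
\sum_{y=0}^{v-\rho}P(\text{a good period begins at }v-y\mid\text{past})\,E[(G-y)^+;G\le L]\le E[G^2;G\le L].
$$

Summing over sensed periods and channels proves the lemma with $C=(d+1)/c_0$. ∎

## IV. Asymptotic Optimality of Round Robin in the Case of $1<\alpha<2$

In this section we add the following assumption.

**Assumption 2.** The tail $P(G>x)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$. That is, $P(G>zx)/P(G>x)\to z^{-\alpha}$ as $x\to\infty$, for every $z>0$.

The relevant time scale is

$$
a=a_n=\min\{x:q(x)\le1/n\}.
$$

By Karamata's theorem [5], $q(x)\sim xP(G>x)/((\alpha-1)\mu)$. It follows that $nq(a)\to1$ and $n/a\to0$. The same theorem gives, for each $z>0$,

$$
\frac{na}{\mu}P(G>za)\to(\alpha-1)z^{-\alpha},\qquad \frac n\mu E[G;G>za]\to\alpha z^{1-\alpha}, \tag{2}
$$

$$
\frac na\,E[G^2;G\le za]\to\frac{\mu\alpha(\alpha-1)}{2-\alpha}\,z^{2-\alpha}. \tag{3}
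$$

We now define the constant in the theorem. Let $\nu$ be the measure on $(0,\infty)$ with $\nu(z,\infty)=(\alpha-1)z^{-\alpha}$. Let $\mathcal P$ be a Poisson process on $(0,1)\times\mathbb R\times(0,\infty)$ with intensity $dx\,ds\,\nu(dz)$. A point $(x,s,z)$ represents the open interval $(s,s+z)$ with *label* $x$. The number of these intervals that contain a given closed interval of length $r$ is Poisson with mean $r^{1-\alpha}$.

A *chain* over $[0,\tau]$ is a finite sequence of intervals of $\mathcal P$, together with times $0=u_0\le\dots\le u_m=\tau$, such that the $l$th interval contains $[u_{l-1},u_l]$. If the labels are $x_1,\dots,x_m$, its *cost* is

$$
\sum_{l=1}^m\big((x_l-x_{l-1})\bmod1\big),\qquad x_0=0 .
$$

Let $X(\tau)$ be the infimum of the costs of chains over $[0,\tau]$. It is nondecreasing in $\tau$.

Splitting $[0,1]$ into $2^j$ equal parts gives

$$
P(X(1)>2^j)\le2^j\exp(-2^{j(\alpha-1)}),
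$$

so $E[X(1)]<\infty$. Chains over adjacent time intervals can be joined at an extra cost of at most 1, so the minimal cost plus one is subadditive. Time shifts of $\mathcal P$ are ergodic. Kingman's subadditive ergodic theorem [6] therefore gives a finite constant $\kappa_\alpha$ such that

$$
X(\tau)/\tau\to\kappa_\alpha\quad\text{almost surely and in }L^1. \tag{4}
$$

**Theorem 1.** *Under Assumptions 1 and 2, $\kappa_\alpha>0$ and*

$$
\lim_{n\to\infty}\frac{a_n}{n}\,\ell^*(n)=\lim_{n\to\infty}\frac{a_n}{n}\,\ell^{RR}(n)=\kappa_\alpha .
$$

*In particular, $\ell^{RR}(n)/\ell^*(n)\to1$.*

When $P(G>x)\sim cx^{-\alpha}$ we have $a_n\sim\big(cn/((\alpha-1)\mu)\big)^{1/(\alpha-1)}$, which gives the formula in Section I.

The proof uses three lemmas. Lemma 3 bounds the loss of round robin. Lemma 4 treats an idealized search problem, and Lemma 5 reduces an arbitrary sensing policy to that problem.

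### A. The Loss of Round Robin

**Lemma 3.** *We have $\limsup_n(a/n)\,\ell^{RR}(n)\le\kappa_\alpha$, and $\kappa_\alpha>0$.*

*Proof.* Fix $\tau>0$ and a window of $T=\lfloor\tau a\rfloor$ slots. Let $H_n$ be the minimum of $T$ and of all the bounds given by Lemma 1(b) with $i_0=n$. By Lemma 1(a), round robin has at most $n+H_n$ losses in the window, wherever it starts. By stationarity,

$$
\ell^{RR}(n)\le\frac{n+E[H_n]}{T}. \tag{5}
$$

Fix $\varepsilon>0$. Represent each good period that is longer than $\varepsilon a$ and meets the window by the point (channel$/n$, start$/a$, length$/a$). Good periods begin at rate $1/\mu$ per slot. By (2), the mean measure of these points converges, together with its total mass, to that of $\mathcal P$ restricted to $\{z>\varepsilon,\ s<\tau,\ s+z>0\}$.

A channel contributes a point with probability $O(1/n)$. Given its first point, it contributes a second with probability at most $TP(G>\varepsilon a)=O(1/n)$. Since the channels are independent, the point process converges in distribution to this restriction of $\mathcal P$.

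Realize the convergence almost surely. Intervals are open and their labels are distinct, so every chain in the limit gives a block decomposition for large $n$. The corresponding bound, divided by $n$, converges to the cost of the chain. Hence $\limsup H_n/n\le X_\varepsilon(\tau)$, the infimum of the costs of chains whose intervals are all longer than $\varepsilon$. Chains are finite, so $X_\varepsilon(\tau)\downarrow X(\tau)$ as $\varepsilon\downarrow0$. For every $K>0$ we obtain

$$
\limsup_nE[\min(H_n/n,K)]\le E[X(\tau)].
$$

It remains to remove the truncation. If $n2^j\ge T$, then $P(H_n>n2^j)=0$. Otherwise, split the window into $2^j$ nearly equal blocks. If each block has a channel that is good throughout, then $H_n\le n2^j$. Thus

$$
P(H_n>n2^j)\le2^j\exp\big(-nq(\lceil T2^{-j}\rceil)\big)\le2^j\exp\big(-c_\tau2^{j(\alpha-1)/2}\big)
$$

for some $c_\tau>0$ and all large $n$. The last step uses Potter's bounds [5], which apply because $T2^{-j}>n$. So $H_n/n$ is uniformly integrable, and (5) gives

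$$
\limsup_n\frac an\,\ell^{RR}(n)\le\frac{1+E[X(\tau)]}{\tau}.
$$

Letting $\tau\to\infty$ proves the first claim.

By (2), the probability that no channel is in a good period longer than $a$ in a given slot tends to $e^{-\alpha}$. Such a slot is either lost or spent in a good period of length at most $a$. Lemma 2 gives

$$
e^{-\alpha}+o(1)\le\ell^*(n)\big(1+CE[G^2;G\le a]\big).
$$

By (3), $\liminf(a/n)\ell^*(n)>0$. The first claim now implies $\kappa_\alpha>0$. ∎

### B. An Idealized Search

For $\varepsilon>0$ define

$$
g(z)=(\alpha-1)\max(z,\varepsilon)^{-\alpha}\quad(z\in\mathbb R),\qquad h(z)=\int_z^\infty g(y)\,dy\quad(z\ge0).
$$

Both functions are nonincreasing, $h(z)\le z^{1-\alpha}$, and $h(\infty)=0$.

A *search* with $J$ steps, started at time $t_0=b\ge0$, is a random sequence of the following form. At step $j$, a channel and a time $t_j\ge t_{j-1}$ are chosen, possibly at random, on the basis of the earlier steps. Let $s_j$ be the time of the previous step on the same channel, or $0$ if there is none. The step returns a finite set $Z_j\subset(t_j,\infty)$. Given the earlier steps and the current choice, $Z_j$ is a Poisson process with intensity

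$$
\frac1n\big(g(y-t_j)-g(y-s_j)\big),\qquad y>t_j. \tag{6}
$$

One should think of $Z_j$ as the end times of long good periods that began on this channel in $(s_j,t_j]$ and are still running.

Let $Y_j$ be the largest element of $Z_1\cup\dots\cup Z_j$, or $-\infty$ if this union is empty. The *idle time* of the search is

$$
I=\sum_{j=0}^{J-1}e_j,\qquad e_j=\big(t_{j+1}-\max(t_j,Y_j)\big)^+ .
$$

It is the time that passes without being covered by a period already found.

**Lemma 4.** *For all $K,\tau,\delta>0$ there are $\varepsilon_0,\eta>0$ with the following property. For every $\varepsilon\le\varepsilon_0$, every $n$ and every $b\ge0$, each search with $J=\lceil Kn\rceil$ steps and $E[I]\le\eta$ satisfies*

$$
P(t_J>b+\tau+1)\le P(X(\tau)\le K)+\delta .
$$

*Proof.* We use repeatedly a standard property of Poisson processes. If disjoint regions are inspected one after another, each chosen on the basis of those before it, then each new region contains a conditionally Poisson set of points with the original intensity.

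*Step 1: comparison with a search in circular order.* Let $\Pi$ be a unit-rate Poisson process of points $(y,w)\in(0,\infty)^2$. Put

$$
W_j(y)=\frac1n\sum_{l=1}^j\big(g(y-t_l)-g(y-s_l)\big).
$$

We can generate the search from $\Pi$ and independent auxiliary random variables. The auxiliary variables draw each choice from its conditional law. The set $Z_j$ consists of the coordinates $y>t_j$ of the points of $\Pi$ with $W_{j-1}(y)<w\le W_j(y)$. This reproduces (6).

On each channel the sum defining $W_j$ telescopes, leaving at most one positive term. Since $g(y-t)$ is nondecreasing in $t$, the remaining terms are dominated by those of the last $n$ steps:

$$
W_j(y)\le\frac1n\sum_{l=\max(1,j-n+1)}^{j}g(y-t_l). \tag{7}
$$

Define a second sequence, starting from $U_1=t_1$. Given $U_1,\dots,U_j$, put

$$
\widehat W_j(y)=\frac1n\sum_{l=\max(1,j-n+1)}^{j}g(y-U_l).
$$

Let $\widehat Y_j$ be the largest $y$ among the points of $\Pi$ with $w\le\widehat W_j(y)$, or $-\infty$ if there is none. Set

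$$
U_{j+1}=\max(U_j,\widehat Y_j)+e_j .
$$

Suppose $t_l\le U_l$ for all $l\le j$. Then (7) gives $W_j\le\widehat W_j$, so $Y_j\le\widehat Y_j$ and

$$
t_{j+1}\le\max(t_j,Y_j)+e_j\le U_{j+1}.
$$

Thus $t_j\le U_j$ and $W_j\le\widehat W_j$ for all $j$.

In particular, the auxiliary variables and the part of $\Pi$ below $\widehat W_{j-1}$ determine $Z_1,\dots,Z_{j-1}$. They therefore determine $t_j$, $e_{j-1}$, $U_j$ and $\widehat W_j$. So the strip between $\widehat W_{j-1}$ and $\widehat W_j$ is a new region. Its height is $(g(y-U_j)-g(y-U_{j-n}))/n\ge0$, where the second term is absent for $j\le n$.

Let $D_j=(\widehat Y_j-U_j)^+$. Since $\widehat Y_{j-1}\le U_j$, only the new strip contributes to $D_j$. Its conditional distribution function is therefore $F_{r_j}$, where

$$
F_r(z)=\exp\Big(-\frac{h(z)-h(z+r)}{n}\Big)\quad(z\ge0),\qquad r_j=U_j-U_{j-n},
$$

with $r_j=\infty$ for $j\le n$. We also have

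$$
t_J\le U_J=b+I+\sum_{j<J}D_j. \tag{8}
$$

*Step 2: removing the idle time.* With additional randomization at atoms, we may write $D_j=F_{r_j}^{-1}(\omega_j)$, where each $\omega_j$ is uniform on $(0,1)$ and independent of the past. Define

$$
V_1=0,\qquad V_{j+1}=V_j+D_j',\qquad D'_j=F_{r'_j}^{-1}(\omega_j),\qquad r'_j=V_j-V_{j-n},
$$

again with $r'_j=\infty$ for $j\le n$. Then $D_j=D_j'$ for $j\le n$.

Fix $r_0>0$ and put $\Lambda=r_0^{1-\alpha}/(2-\alpha)$. For finite $r\ge0$ and $r'\ge r_0$, concavity of $r^{2-\alpha}$ gives

$$
\int_0^\infty|F_r-F_{r'}|\,dz\le\frac1n\Big|\int_r^{r'}h(z)\,dz\Big|\le\frac{|r^{2-\alpha}-r'^{\,2-\alpha}|}{(2-\alpha)n}\le\frac\Lambda n|r-r'|.
$$

At $r=r_j$ and $r'=r'_j$, the left side is the conditional mean of $|D_j-D_j'|$.

Let $\zeta$ be the first $j$ with $r'_j<r_0$, and let

$$
\Delta_j=\sum_{l\le j,\ l<\zeta}|D_l-D_l'|.
$$

For $n<j<\min(\zeta,J)$ we have $|r_j-r'_j|\le I+\Delta_{j-1}$. Consequently $E[I+\Delta_j]\le(1+\Lambda/n)E[I+\Delta_{j-1}]$ for $j<J$, and so

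$$
E[I+\Delta_{J-1}]\le\eta e^{\Lambda K}.
$$

On $\{\zeta\ge J\}$, (8) gives $t_J\le b+V_J+I+\Delta_{J-1}$. By Markov's inequality,

$$
P(t_J>b+\tau+1)\le\eta e^{\Lambda K}+P(V_J>\tau)+P(V_J\le\tau,\ \zeta<J). \tag{9}
$$

*Step 3: identifying $V$.* The last two terms depend only on the law of $V$, which we now realize using $\mathcal P$. Keep the intervals longer than $\varepsilon$, and assign an interval with label $x$ to channel $\lceil nx\rceil$. Start from $V_1=0$. Let $V_{j+1}$ be the maximum of $V_j$ and the right endpoints of the intervals on channel $j$ (modulo $n$) that start before $V_j$.

For $j>n$, the intervals on this channel that start before $V_{j-n}$ end by $V_j$. Those that start in $[V_{j-n},V_j)$ have not yet been inspected. For $j\le n$, nothing on the channel has been inspected. In both cases the increment has distribution function $F_{r'_j}$, as required.

Suppose $V_J>\tau$. The intervals that produced the increments overlap successively, and yield a chain over $[0,\tau]$. The label used at step $j$ lies in $((j-1)/n,j/n]$ modulo 1. The chain therefore costs at most $(J-1)/n\le K$. Hence

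$$
P(V_J>\tau)\le P(X(\tau)\le K).
$$

Suppose instead that $V_J\le\tau$ and $\zeta<J$. Put $u=V_{\zeta-n}\in[0,\tau]$. Every channel is inspected during steps $\zeta-n,\dots,\zeta-1$, and yet $V_\zeta<u+r_0$. So no retained interval contains $[u,u+r_0]$. If $\varepsilon\le r_0$, it follows that one of the intervals $[mr_0,(m+2)r_0]$, with $m$ an integer in $[0,\tau/r_0]$, lies in no interval of $\mathcal P$. Hence

$$
P(V_J\le\tau,\ \zeta<J)\le(\tau/r_0+1)\exp\big(-(2r_0)^{1-\alpha}\big).
$$

Choose $r_0$ so that this is at most $\delta/2$. Taking $\varepsilon_0=r_0$ and $\eta=\delta e^{-\Lambda K}/2$ in (9) completes the proof. ∎

### C. From Sensing Policies to Searches

**Lemma 5.** *Let $0<\delta<1/3$, $b>1$ and $K,\tau>0$, and suppose $P(X(\tau)\le K)\le\delta$. Put $\bar\tau=b+\tau+2$ and $T=\lfloor\bar\tau a\rfloor$. For all sufficiently large $n$, every initial condition with $R\le(b-1)a$ and every policy satisfy*

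$$
E[N(T)]\ge(1-3\delta)Kn .
$$

*Proof.* We may assume $E[N(T)]\le Kn$. Take $\varepsilon_0$ and $\eta$ from Lemma 4. By (3) and Lemma 2, we can fix $\varepsilon\le\varepsilon_0$ so small that, for all large $n$,

$$
E[S_{\varepsilon a}(T)]\le\eta a/2. \tag{10}
$$

Call a good period *long* if its length exceeds $\varepsilon a$. All estimates below are uniform over the policy and the initial condition.

*Step 1: constructing the channels.* Give each channel $i$ an independent Poisson process $\mathcal P_i$ of points $(s,z)\in(0,\infty)\times(\varepsilon,\infty)$, with intensity $ds\,\nu(dz)/n$. Define $\mu_n$ by

$$
1-\exp\Big(-\frac{\mu_ng(\varepsilon)}{na}\Big)=P(G>\varepsilon a).
$$

Let $f_n$ be the nondecreasing quantile map that carries the normalized restriction of $\nu$ to $(\varepsilon,\infty)$ to the law of $G$ given $G>\varepsilon a$. By (2), $\mu_n\to\mu$ and $f_n(z)/a\to z$ for each $z>\varepsilon$.

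Number the cycles of channel $i$ from $\sigma_i$ on by $m=0,1,\dots$. Independently of the Poisson processes, give each cycle a bad length with the law of $B$, and a *default* good length with the law of $G$ given $G\le\varepsilon a$. If $\mathcal P_i$ has a point with

$$
as\in[\sigma_i+m\mu_n,\ \sigma_i+(m+1)\mu_n),
$$

take the first such point $(s,z)$ and replace the default length of cycle $m$ by $f_n(z)$. The resulting channels have exactly the required law.

Put $\bar s=(\mu+2)\bar\tau$. A cycle that starts by slot $T$ has $\sigma_i\le T$ and $m+1\le T$. So, for large $n$, only points with $s\le\bar s$ affect slots $1,\dots,T$. Their total number $M$ is Poisson with mean $\bar sg(\varepsilon)$, which does not depend on $n$.

There is a deterministic sequence $\xi=\xi_n\to0$ for which the following event $\mathcal E$ has probability tending to one:

- no channel has two points with $s\le\bar s$;
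- each long period that starts in $[1,T]$ has its first and last slots within $\xi a$ of $as$ and $a(s+z)$ respectively, where $(s,z)$ is the point that produced it.

The first condition fails with probability $O(1/n)$. For the second, a default length can be coupled with $G$ so that their mean absolute difference tends to zero. By the law of large numbers, the total length of the first $m$ default cycles of a channel is $m\mu_n+o(a)$ in probability, uniformly in $m\le T$. This is needed only on the at most $M$ channels that carry points, and these are chosen independently of the default cycles. Together with $f_n(z)/a\to z$, this proves the second condition. We take $n$ large enough that $\xi<1$.

*Step 2: revealing the points.* We run the policy in a simulation in which the Poisson points are revealed gradually. At any moment, the *provisional state* of a channel is the state it would have if its revealed points were its only points. Put

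$$
\theta_v=\max(b,\ v/a+\xi).
$$

Slot $v\le T$ of the simulation proceeds as follows.

1. All points with $s+z\le\theta_v$ are revealed, on all channels.
2. The policy chooses a channel $i$.
3. If the provisional state of $i$ is bad, a *test* occurs: all points of $\mathcal P_i$ with $s\le\theta_v$ are revealed.
4. The policy is shown the updated provisional state of $i$.

Every revealed point has $s\le\bar s$. A test either shows a loss or reveals a new point.

On $\mathcal E$ the policy always sees the true state. Indeed, channel $i$ has at most one point with $s\le\bar s$. The two states can differ only if that point is still unrevealed after item 3, and its long period has already begun. In that case $s\le v/a+\xi\le\theta_v$, so no test occurred and the provisional state is good. Also $s+z>\theta_v\ge v/a+\xi$, so the long period has not ended and the true state is good as well.

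Thus the simulation agrees with the real system on $\mathcal E$, and there

$$
\text{number of tests}\le N(T)+M. \tag{11}
$$

Let $t_j$ be the value of $\theta_v$ at the $j$th test. Let $Z_j$ be the set of values $s+z$ of the points newly revealed by that test. If fewer than $J=\lceil Kn\rceil$ tests occur, add dummy tests on channel 1 at time $\theta_T$, revealing points by the same rule.

Test $j$ inspects the new region $\{s_j<s\le t_j,\ s+z>t_j\}$ of its channel, with $s_j$ as in Section IV-B. The values $s+z$ in this region have intensity (6). The first $J$ tests therefore form a search started at $b$.

*Step 3: bounding the idle time.* Call slot $v$ *idle* if $\theta_v>b$ and every point revealed before the choice in that slot has $s+z\le\theta_v$.

Consider a time $\theta\in(t_j,t_{j+1}]$ with $\theta>Y_j$. It lies in $(\theta_{v-1},\theta_v]$ for some $1\le v\le T$. All tests before slot $v$ are among the first $j$, so slot $v$ is idle. Since $\theta_v-\theta_{v-1}\le1/a$, the idle time $I$ is at most the number of idle slots divided by $a$.

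An idle slot has $v>(b-1)a\ge R$. On $\mathcal E$ it is therefore of one of four kinds.

- *It is a loss.* The expected number of losses is at most $Kn=o(a)$.
- *It is counted by $S_{\varepsilon a}(T)$.* By (10), the expected number is at most $\eta a/2$.
- *It is spent in a long period whose point was already revealed.* Then $s+z\le v/a+\xi$, because the slot is idle, and $v/a\le s+z+\xi$, because the period is still running. There are at most $M(2\xi a+1)$ such slots, which has mean $o(a)$.
- *The chosen channel has an unrevealed point with $s\le\bar s$.* Given the past of the simulation, this has probability at most $\bar sg(\varepsilon)/n$ in each slot. The expected number is $O(a/n)$.

Outside $\mathcal E$ we still have $I\le\bar\tau+1$. Hence $E[I]\le\eta/2+o(1)\le\eta$ for large $n$.

By Lemma 4, with probability at least $1-2\delta$,

$$
t_J\le b+\tau+1<\theta_T.
$$

On this event none of the first $J$ tests is a dummy. Using (11),

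$$
E[N(T)]\ge(1-2\delta-o(1))Kn-E[M]\ge(1-3\delta)Kn
$$

for all large $n$. ∎

The main theorem now follows.

*Proof of Theorem 1.* By Lemma 3, only the lower bound on $\ell^*(n)$ remains. Fix $\delta\in(0,1/3)$, and choose $b>1$ with $(b-1)^{1-\alpha}<\delta$. By (1) and regular variation of $q$, we have $P(R\le(b-1)a)\ge1-\delta$ for large $n$.

Since $\kappa_\alpha>0$, (4) allows us to choose $\tau$ so large that, with $K=(1-\delta)\kappa_\alpha\tau$,

$$
P(X(\tau)\le K)\le\delta\qquad\text{and}\qquad\frac{\tau}{b+\tau+2}\ge1-\delta .
$$

Divide time into windows of the length $T$ given in Lemma 5. Define the initial condition of each window as in Section II. It determines the channel states in all earlier slots, and by stationarity it has the same law for every window. Conditional on it and on the randomization used earlier, any policy acts as a policy for that window.

By Lemma 5, each window has at least $(1-\delta)(1-3\delta)Kn$ expected losses. Therefore

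$$
\liminf_n\frac an\,\ell^*(n)\ge(1-\delta)^3(1-3\delta)\kappa_\alpha .
$$

Letting $\delta\to0$ completes the proof. ∎

The central step is inequality (7). The total opportunity that a policy has had to find a period ending at time $y$ depends only on when it last tested each channel. For given test times, testing in circular order maximizes this quantity for all $y$ at once. This takes the place of the ordering of beliefs in the Markov model.

## V. The Case of General Good Periods

We now drop Assumption 2.

### A. When the Gain from More Channels Saturates

**Theorem 2.** *Under Assumption 1:*

*(a) if $E[G^2]<\infty$, then $\inf_n\ell^*(n)>0$;*

*(b) if $E[G^2]=\infty$, then $\ell^{RR}(n)\to0$, and hence $\ell^*(n)\to0$.*

*Proof.* For (a), we have $T\le N(T)+S_\infty(T)+\min(R,T)$. For fixed $n$, the last term has mean $o(T)$. Lemma 2 gives

$$
\ell^*(n)\ge\frac{1}{1+CE[G^2]}\qquad\text{for every }n.
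$$

For (b), start round robin on channel 1 at the beginning of a window. Each of its first $n$ visits is to a stationary channel that is independent of the time at which the visit starts. The visit lengths are therefore i.i.d., with mean

$$
1+\sum_{x\ge1}q(x)=1+\frac{E[G(G+1)]}{2\mu}=\infty .
$$

Fix a positive integer $K$. With probability tending to one, these $n$ visits last more than $Kn$ slots. By Lemma 1(a), round robin has at most $2n+Kn\cdot o(1)$ expected losses in a window of $Kn$ slots, wherever it starts. Hence $\limsup_n\ell^{RR}(n)\le2/K$, and $K$ is arbitrary. ∎

In particular, heavy tails in the bad periods alone do not prevent saturation.

### B. Two Counterexamples

The first example shows that round robin need not be asymptotically optimal when the variance is finite.

**Example 1.** Let $L\ge2$ be an integer and let $B=1$. Let $G=L$ with probability $1-1/L$, and $G=L+1$ otherwise. Assumption 1 holds. Round robin loses at least once in every $L+2$ slots, so $\ell^{RR}(n)\ge1/(L+2)$.

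Consider the following policy. It first waits on channel 1 until it sees a bad slot. From then on it stays on channel 1, except that it senses channel 2 exactly $L+1$ slots after each bad slot of channel 1. Its next observation of channel 1 is bad precisely when the good period had length $L+1$. The policy therefore always learns where the bad slot was.

Per cycle of channel 1, it has on average $1/L$ losses on channel 1 and $1/\mu$ losses on channel 2. Hence $\ell^*(n)\le2/(L(L+1))$, and

$$
\ell^{RR}(n)/\ell^*(n)\ge L/3\qquad\text{for every }n\ge2 .
$$

The second example shows that aperiodicity cannot be dropped from either theorem.

**Example 2.** Let $B=1$, and let $G$ take only odd values, with any tail of finite mean. All bad slots of a channel then have the same parity, which can be learned in finite time. With probability $1-2^{1-n}$ both parities occur among the channels. In that case, alternating between two suitable channels avoids all further losses. Thus $\ell^*(n)\le2^{1-n}$.

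## VI. Discussion and Related Work

The problem studied here is a restless bandit in the sense of Whittle [7], and general restless bandits are PSPACE-hard [8]. For identical two-state Markov channels, the round robin structure of the myopic policy, its optimality for two channels, and its behavior as $n$ grows were established in [2]. Optimality for all $n$ under positive correlation was proved in [1]. Ahmad and Liu extended it to sensing several channels per slot [9]. Ouyang and Teneketzis [10] treated multi-state chains whose state is revealed by sensing, under conditions that keep the beliefs totally ordered. Liu and Zhao [11] proved an optimality result for non-Markov arms that are reset whenever they are probed. In the present model, sensing neither resets a channel nor reveals the age of its period.

The closest work in motivation is that of Xiao, Liu and Zhao [12], who described self-similar traffic by a hierarchical Markov model. They showed that the myopic policy keeps its round robin structure under certain conditions, and reported performance comparable to the optimum. Channel selection for heavy-tailed idle times, modeled by hyperexponential distributions, is studied in [13]. Theorem 1 gives a guarantee against all policies for the on–off model itself. Theorem 2 shows a limitation of finite hyperexponential fits: they have finite variance, and so predict saturation even when the true model has none.

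Several tools in the proof come from other settings. The scale $a_n$ is the intermediate regime known from the superposition of heavy-tailed sources [14]. Covering a line by Poisson intervals was studied by Mandelbrot [15] and Shepp [16]. Reading a point process off the region under a curve in a planar Poisson process is a standard device; see, for example, [17]. Here that device is combined with (7) to compare different sensing policies.

Our optimality result is asymptotic in $n$ and concerns one sensed channel per slot. We do not have a closed form for $\kappa_\alpha$. We also do not know whether $\ell^{RR}(n)/\ell^*(n)\to1$ for every law with infinite variance that satisfies Assumption 1. This includes the boundary indices $\alpha=1$ and $\alpha=2$.

## VII. Conclusion

We studied opportunistic access to many independent, identical, aperiodic on–off channels with finite mean periods. The optimal loss rate vanishes as channels are added exactly when the good periods have infinite variance. When their tail is regularly varying with index between 1 and 2, the optimal rate is asymptotic to $\kappa_\alpha n/a_n$. Round robin attains this rate, including the constant, without any knowledge of the traffic.

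## References

[1] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, 2009. arXiv:0811.0637.

[2] Q. Zhao, B. Krishnamachari, and K. Liu, "On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance," *IEEE Trans. Wireless Commun.*, vol. 7, 2008. arXiv:0712.0035.

[3] W. Willinger, M. S. Taqqu, R. Sherman, and D. V. Wilson, "Self-similarity through high-variability: Statistical analysis of Ethernet LAN traffic at the source level," *IEEE/ACM Trans. Netw.*, vol. 5, 1997.

[4] S. Geirhofer, L. Tong, and B. M. Sadler, "Dynamic spectrum access in the time domain: Modeling and exploiting white space," *IEEE Commun. Mag.*, vol. 45, 2007.

[5] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987, Sections 1.5–1.6.

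[6] J. F. C. Kingman, "The ergodic theory of subadditive stochastic processes," *J. Roy. Statist. Soc. B*, vol. 30, 1968.

[7] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[8] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

[9] S. H. A. Ahmad and M. Liu, "Multi-channel opportunistic access: A case of restless bandits with multiple plays," arXiv:0910.1954, 2009.

[10] Y. Ouyang and D. Teneketzis, "On the optimality of myopic sensing in multi-state channels," arXiv:1305.6993, 2013.

[11] K. Liu and Q. Zhao, "Dynamic intrusion detection in resource-constrained cyber networks," arXiv:1112.0101, 2011.

[12] X. Xiao, K. Liu, and Q. Zhao, "Opportunistic spectrum access in self-similar primary traffic," *EURASIP J. Adv. Signal Process.*, article 762547, 2009.

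[13] S. Senthilmurugan *et al.*, "Channel selection algorithm for cognitive radio networks with heavy-tailed idle times," arXiv:1607.04450, 2016.

[14] R. Gaigalas and I. Kaj, "Convergence of scaled renewal processes and a packet arrival model," *Bernoulli*, vol. 9, 2003.

[15] B. B. Mandelbrot, "Renewal sets and random cutouts," *Z. Wahrsch. Verw. Gebiete*, vol. 22, 1972.

[16] L. A. Shepp, "Covering the line with random intervals," *Z. Wahrsch. Verw. Gebiete*, vol. 23, 1972.

[17] P. Brémaud and L. Massoulié, "Stability of nonlinear Hawkes processes," *Ann. Probab.*, vol. 24, 1996.
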